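# LEARNING DETERMINISTIC PUSHDOWN AUTOMATA FROM SMALLEST COUNTEREXAMPLES AND FROM WEIGHTED CORRECTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies the query learning of deterministic context-free languages. We prove that the whole class is learnable in randomized polynomial time from smallest counterexamples alone, a model previously known to suffice for regular languages. We also prove that the class is learnable in randomized polynomial time from arbitrary counterexamples if the teacher reports the total weight of all the corrections of a string. The target deterministic pushdown automaton is unrestricted, and no query reveals its stack or a parse tree. The conjectures are Boolean circuits. For a target of size $n$, the learners obtain a conjecture that is exactly correct on all strings of length at most $m$, in time polynomial in $n$ and $m$.

Keywords: computational learning theory, query learning, deterministic pushdown automaton, correction query, smallest counterexample

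## 1. Introduction

Grammatical inference is usually studied as identification in the limit [11], as learning from queries [1, 2], or as PAC learning [22]. Its best known efficient algorithm is Angluin's, which learns deterministic finite automata (DFA) from membership and equivalence queries [1].

Two variants of her teacher answer with a least string. Ibarra and Jiang [13] let the teacher return the smallest string on which a conjecture is wrong, and they showed that DFA can then be learned without membership queries. Birkendorf, Böker and Simon [8] improved their bounds. Becerra-Bonache, Bibire and Dediu [5] let the teacher *correct* a string by returning its smallest completion in the language (see also [21]). They proposed studying teachers who give several correct answers, and carrying the approach to context-free languages.

Efficient learners for context-free languages have needed either structural information or a restricted target. Sakakibara's algorithm [18] asks about the shapes of derivation trees. Ishizaka [14] learns simple deterministic languages, whose automata have one state, and Clark [10] learns congruential grammars. Mathew, Penelle and Sreejith [16] learn deterministic one-counter automata from membership queries and minimal counterexamples. Under cryptographic assumptions, general context-free grammars cannot be learned from membership and equivalence queries [3].

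We give two polynomial-time learners for arbitrary deterministic pushdown automata (DPDA). The first uses only smallest counterexamples. The second accepts arbitrary counterexamples and uses *weighted corrections*, in which a single number summarizes all the correct completions of a string. In both cases the answers depend only on the language. To our knowledge, no earlier polynomial-time learner covers this class without structural information.

The main idea is to combine linear algebra with substitution. We replace the set of completions of a string by a random fingerprint. Until the automaton pops a given part of its stack, the fingerprints satisfy linear relations of small dimension. Afterwards these relations fail, and the learner cannot see when the pop occurs. However, the relations still hold *at the moment of the pop*. The fingerprint predicted at that moment identifies an equivalent string, from which the prediction can continue. It is safe to switch whenever a predicted fingerprint is recognized, whether or not a pop has occurred.

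Several ingredients are known. Fingerprints of this kind go back to Blum, Chandra and Wegman [9], and linear observation tables come from the learning of multiplicity automata [6, 7]. Pushdown configurations are treated linearly by Sénizergues [20]. Factors of counterexamples represent unknown nonterminals in [10, 14].

Our learners produce circuits and do not reconstruct a DPDA. We also do not settle whether membership queries and arbitrary counterexamples suffice for this class.

Section 2 fixes the notation and the queries. Section 3 states the two theorems, describes the data structure and the learners, and proves their correctness and time bounds. Section 4 gives an example and a comparison with earlier results, and Section 5 concludes. The remarks are proved in the Annex.

## 2. Preliminaries

Our terminology is that of [12]. Let $\Sigma$ be an ordered alphabet with $k\ge2$ letters, and let $\lambda$ be the empty string. The order $\prec$ compares strings first by length and then lexicographically. We write $Tail_L(u)=\{w\mid uw\in L\}$. Prefixes and extensions need not be proper.

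A *DPDA* is a tuple $M=(Q,\Sigma,\Gamma,\delta,q_0,Z,F)$, where $\delta$ is a partial function from $Q\times(\Sigma\cup\{\lambda\})\times\Gamma$ to $Q\times\Gamma^*$. If $\delta(q,\lambda,X)$ is defined, then $\delta(q,a,X)$ is undefined for all $a\in\Sigma$. A *configuration* is a pair $(q,\gamma)$, with the top of the stack on the left.

We denote by $L(D)$ the set of strings that lead from the configuration $D$ to a final state, possibly after further $\lambda$-moves. The target language is $L=L(q_0,Z)$, and $n$ is the length of the description of $M$. The learner knows $\Sigma$ but not $n$.

**Remark 1** At the cost of a polynomial increase in $n$, we may assume the following.

1. Every move replaces the top symbol by at most two symbols.
2. A run from $(q_0,Z)$ never empties the stack.
3. If $D$ is reached from $(q_0,Z)$ by reading $u$, then $Tail_L(u)=L(D)$.

A string *empties* a configuration $D$ *into* $q$ if it leads from $D$ to $(q,\lambda)$. By determinism, at most one prefix of any string empties $D$, and the state $q$ is unique.

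A *conjecture* is a finite list of Boolean circuits, at most one for each input length. Strings of other lengths are rejected. We consider the following queries.

- *Membership query* (MQ). The teacher says whether a string is in $L$.
- *Equivalence query* (EQ). The teacher accepts the conjecture if it is correct, and otherwise returns any string on which it is wrong.
- *Smallest counterexample query* (SCQ). This is an EQ in which the returned string is the least possible under $\prec$.
- *Correction query* (CQ). Given $u$, the teacher returns the least string of $Tail_L(u)$, or says that there is none.
- *Weighted correction query* (WCQ). The learner gives a length $m$, a string $u$ with $|u|\le m$, and positive integers $\rho(i,a)$ for $1\le i\le m$ and $a\in\Sigma$. The teacher returns the total weight of
$$T(u)=Tail_L(u)\cap\Sigma^{m-|u|},$$
where the *weight* of a string $a_{t+1}\cdots a_m$ is $\prod_{i=t+1}^m\rho(i,a_i)$.

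Up to a known factor, the answer to a WCQ is the probability that independent random letters complete $u$ correctly. A teacher who holds $M$ can compute it in polynomial time, by the usual dynamic programming over an unambiguous grammar for $L$. The next remark explains why we go beyond ordinary corrections.

**Remark 2** DPDA are learnable in polynomial time from CQs and EQs if and only if they are learnable in polynomial time from MQs and EQs.

We treat each length separately. One query decides whether $\lambda\in L$, so fix $m\ge1$. Fix also a prime $P$ and weights $\rho$, and let $\mathbb F$ be the field with $P$ elements. The *fingerprint* $H(u)\in\mathbb F$ is the total weight of $T(u)$ modulo $P$. On $\Sigma^m$, the function $H$ is the characteristic function of $L$.

We write $u\equiv u'$, and call the two strings *equivalent*, if $|u|=|u'|\le m$ and $T(u)=T(u')$. This implies $H(ue)=H(u'e)$ whenever $|ue|\le m$. The weights are *faithful* for $L$ if any two strings with the same length and the same fingerprint are equivalent.

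**Remark 3** If the weights are independent and uniform in $\{1,\dots,P\}$, they are faithful for any fixed language with probability at least $1-2mk^{2m}/P$.

A *function at level* $t$ is a map $f:\Sigma^{\le m-t}\to\mathbb F$. It is *additive* if
$$f(e)=\sum_{a\in\Sigma}\rho(t+|e|+1,a)\,f(ea)\qquad\text{whenever }|e|<m-t.$$
Thus $f(e)$ is determined by the values of $f$ on the longest extensions of $e$. The function $H_u(e)=H(ue)$ is additive at level $|u|$.

## 3. The Learning Algorithms

Our results are the following. Here $\varepsilon>0$ is the permitted probability of failure.

**Theorem 1** *There is a randomized learner LSC that asks only SCQs and has the following property. Let $L$ be accepted by a DPDA of size $n$. Given $m$ and $\varepsilon$, with probability at least $1-\varepsilon$ the learner outputs a conjecture that agrees with $L$ on $\Sigma^{\le m}$, in time polynomial in $n$, $m$ and $\log(1/\varepsilon)$.*

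**Theorem 2** *There is a randomized learner LWC that asks WCQs and EQs, stops only when a conjecture is accepted, and has the following property. Let $L$ be accepted by a DPDA of size $n$. With probability at least $1-\varepsilon$, its total running time is at every moment polynomial in $n$, $\log(1/\varepsilon)$ and the length of the longest counterexample received, however the counterexamples are chosen.*

In particular, if the EQs refer to $\Sigma^{\le m}$, then LWC learns $L\cap\Sigma^{\le m}$ exactly in polynomial time. The standard replacement of EQs by random samples [2] shows that DPDA are PAC learnable with WCQs in polynomial time, under every distribution on $\Sigma^{\le m}$.

We establish both theorems through a series of lemmas. Theorem 2 comes first, since LSC uses LWC as a subroutine.

### 3.1. Frames

The notions in this subsection are used only in the analysis. The learners never compute them.

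Let $r=sv$, with $|r|<m$. We call $r$ *live* if $M$ reads $r$ and then reaches a configuration that has no $\lambda$-move. If $r$ is not live, then $H_r=0$.

For a live string, let $D_0,\dots,D_l$ be the run that ends in that configuration. Let $D_i$ be the first configuration in which $s$ has been read, and let $h$ be the least stack height among $D_i,\dots,D_l$. These configurations share their bottom $h-1$ symbols, which form a string $\alpha$. Hence $D_l=(q,\beta\alpha)$ with $\beta\ne\lambda$. The *$v$-frame* of $r$ consists of the *head* $U=(q,\beta)$ and the *base* $\alpha$.

An *exit* of $r$ is a string $re$ of length at most $m$ such that $e$ empties $U$. Here $e\neq\lambda$, since $U$ has no $\lambda$-move. A string $e\in\Sigma^{\le m-|r|}$ is *inner* for $r$ if no proper prefix of $e$ empties $U$. Note that an inner string may itself empty $U$. If $r$ is not live, it has no exits and every $e$ is inner.

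Let $W_j(q',\alpha)\in\mathbb F$ be the total weight of the strings of length $m-j$ in $L(q',\alpha)$. The *profile* of a live string with base $\alpha$ is the vector
$$\big(1,\ (W_j(q',\alpha))_{q'\in Q,\ 1\le j\le m}\big)\in\mathbb F^d,\qquad d=|Q|m+1.$$

Let $B$ be a set of strings of length $|r|$ that end in $v$, all taken with their $v$-frames. We say that $r$ is *spanned* by $B$ if $r$ is not live, or if its profile is a linear combination of the profiles of the live members of $B$ that have the same head as $r$.

**Lemma 3** *Fix $v$ and $t<m$, and consider the strings of length $t$ that end in $v$, with their $v$-frames.*

1. *If $r$ is spanned by $B$, there are coefficients $c_b\in\mathbb F$ such that*
$$H(re)=\sum_{b\in B}c_bH(be)\quad\text{for every $e$ that is inner for $r$.}$$
2. *A sequence in which no member is spanned by its predecessors has at most $|Q||\Gamma|(|v|+1)d$ members.*

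*Proof.* 1. If $r$ is not live, take all coefficients equal to zero. Otherwise let $r$ have head $U$ and base $\alpha$, let $e$ be inner, and let $|rew|=m$. There are two cases.

Case I) No prefix of $ew$ empties $U$. The run on $ew$ never exposes $\alpha$. Therefore $rew\in L$ if and only if $ew\in L(U)$.

Case II) A prefix of $ew$ empties $U$ into $q'$. This prefix is unique and, since $e$ is inner, it has the form $ew_1$ with $w=w_1w_2$. By Remark 1, $rew\in L$ if and only if $w_2\in L(q',\alpha)$.

The weight of $w$ is the product of the contributions of $w_1$ and $w_2$. Summing over $w$, and grouping Case II by $q'$ and $j=|rew_1|$, gives
$$H(re)=A_0(U,e)+\sum_{q',j}A_{q',j}(U,e)\,W_j(q',\alpha),$$
where the coefficients $A$ do not depend on $\alpha$. Whether $e$ is inner depends only on $U$ and $t$. So the same linear form in the profile gives $H(be)$ for every live $b\in B$ with head $U$. Take the coefficients that express the profile of $r$, and put $c_b=0$ for the other members of $B$.

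2. Some configuration among $D_i,\dots,D_l$ has the form $(p,X\alpha)$ with $X\in\Gamma$. The head is obtained from $(p,X)$ by reading a suffix of $v$ and then making all possible $\lambda$-moves. Hence there are at most $|Q||\Gamma|(|v|+1)$ heads. All members of the sequence are live, and those with a common head have linearly independent profiles. □

A string $y$ has *type* $(p,X,q,j)$, where $1\le j\le m$, if $|y|=j$ and $y$ empties $(p,X)$ into $q$. There are $|Q|^2|\Gamma|m$ types, and a string may have several.

**Lemma 4**

1. *Let $z$ be an exit of $sv$ in its $v$-frame. Then $z=s'y$, where $s'$ is a prefix of $s$ and $y$ has a type $\tau$ such that $s'y'\equiv z$ for every string $y'$ of type $\tau$.*
2. *Take all strings with their $\lambda$-frames. Call $z$ an* iterated exit *of $s$ if it is obtained from $s$ by passing to an exit one or more times. The iterated exits of $s$ lie in at most $K=m^2|Q|^2|\Gamma|$ equivalence classes.*

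*Proof.* 1. We use the notation from the definition of the frame. Let $D_j$ be the last of $D_0,\dots,D_i$ whose height is at most $h$. A move raises the height by at most one, and $D_i$ has height at least $h$. So $D_j$ has height exactly $h$, and all of $D_j,\dots,D_l$ have height at least $h$. Thus $D_j=(p,X\alpha)$, and it is reached by reading a prefix $s'$ of $s$.

Write $z=s'y$. Since $z$ is an exit, $y$ is nonempty and empties $(p,X)$ into some state $q$. If $y'$ has type $(p,X,q,|y|)$, then both $s'y'$ and $z$ lead to $(q,\alpha)$. They are equivalent by Remark 1.

2. Assume that $s$ is live, and let $\gamma$ be the stack at the end of its run $D_0,\dots,D_l$. We first show that $|\gamma|\le m|Q||\Gamma|$.

For each height from $1$ to $|\gamma|$, take the last configuration of that height. The run never goes below that height afterwards. Record the state, the top symbol and the number of letters read. If two heights gave the same record, a sequence of $\lambda$-moves would lead from some $(p,X)$ to $(p,X\gamma')$ with $\gamma'\ne\lambda$. These moves would repeat forever, although $s$ is live. There are at most $m|Q||\Gamma|$ records, which proves the bound.

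Next, every iterated exit leads to a configuration $(q,\alpha')$ in which $\alpha'$ is a proper suffix of $\gamma$. This is clear for the exits of $s$. Suppose it holds for a live string $z$. Then $(q,\alpha')$ is among the configurations whose least height defines the $\lambda$-frame of $z$. So the base of $z$ is a suffix of $\alpha'$, and the assertion holds for the exits of $z$.

The class of an iterated exit $z$ is therefore determined by $|z|$, $q$ and $|\alpha'|$. □

### 3.2. Observation Tables

**Switching.** A *target* is a pair $(y,f_y)$, where $f_y$ is additive at level $|y|$ and $f_y(\lambda)=H(y)$. Let $g$ be additive at level $t$, and fix a finite ordered family of targets. A string $e$ *triggers* the target $(y,f_y)$ if $|y|=t+|e|$ and $g(e)=H(y)$.

The *switched function* $\hat g$ is defined as follows. If no prefix of $e$ triggers a target, then $\hat g(e)=g(e)$. Otherwise write $e=e_1e_2$, where $e_1$ is the shortest prefix that does. Take the first target $(y,f_y)$ triggered by $e_1$, and put $\hat g(e)=f_y(e_2)$.

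**Lemma 5** *If no proper prefix of $e$ triggers a target, then $\hat g(e)=g(e)$. Moreover, $\hat g$ is additive.*

*Proof.* For the first assertion, only the case in which $e$ itself triggers needs checking. In that case $\hat g(e)=f_y(\lambda)=H(y)=g(e)$.

If a prefix of $e$ triggers, then $\hat g(e)$ and all the $\hat g(ea)$ are given by the same additive function $f_y$. Otherwise the first assertion shows that they are all given by $g$. □

**The table.** An *observation table* contains a finite set $V\supseteq\Sigma\cup\{\lambda\}$ of strings. For every $v\in V$ and $t<m$, it also contains a list $B_{v,t}$ of strings of length $t$ that end in $v$. Let $S$ consist of $\lambda$ and all prefixes of the listed strings.

A *row* is a pair $R=(s,v)\in S\times V$ with $|sv|\le m$. Its *string* is $r=sv$ and its *level* is $t=|r|$. The row is *final* if $t=m$, *basic* if $r\in B_{v,t}$, and *dependent* otherwise.

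A dependent row stores a set $E_R$ of experiments, which contains $\lambda$, and a coefficient $c_b$ for each $b\in B_{v,t}$. The table is *closed* if the coefficients of every dependent row satisfy its system
$$H(re)=\sum_{b\in B_{v,t}}c_bH(be)\qquad(e\in E_R).\tag{1}$$

In a closed table, every row $R$ defines an additive function $f_R$ at its own level, with $f_R(\lambda)=H(r)$. The definition is by downward induction on the level.

- For a final row, $f_R(\lambda)=H(r)$.
- For a listed string $b$, put $f_b(\lambda)=H(b)$ and $f_b(ae)=f_{(b,a)}(e)$ for $a\in\Sigma$. A basic row with string $b$ has the function $f_b$.
- For a dependent row, $f_R=\hat g$, where $g=\sum_{b\in B_{v,t}}c_bf_b$. The targets are all the rows of level greater than $t$, with their strings and functions.

In the second case, $(b,a)$ is a row because $b\in S$ and $a\in V$. Additivity at $\lambda$ follows from the additivity of $H$. In the third case, the required properties follow from Lemma 5 and equation (1) for $e=\lambda$.

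The *function of the table* is $f=f_{(\lambda,\lambda)}$. A *mistake* is a string $x\in\Sigma^m$ with $f(x)\ne H(x)$.

For $x=a_1\cdots a_l$ with $l\le m$, an *$x$-pair* is a pair $(R,e)$ in which $R$ is a row of some level $t$ and $e=a_{t+1}\cdots a_j$, with $t\le j\le l$. The value $f_R(e)$ of an $x$-pair is computed from values of $x$-pairs whose rows have greater level. Hence all these values, and in particular $f(x)$, can be found in time polynomial in the size of the table. No queries are needed for this.

### 3.3. The Learner LWC

Figure 1 describes the learner for one length $m$. It obtains every value of $H$ by a WCQ. A newly created row is final or dependent, and a new dependent row starts with $E_R=\{\lambda\}$ and zero coefficients. When a list grows, the existing coefficient vectors are extended by a zero.

```
Procedure LWC
 1) V := Σ ∪ {λ};
 2) for N := 1, 2, 3, ... do                              // phase N
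 3)    start a new table, with the current V and empty lists;
 4)    while every list has at most N members do
 5)       if the coefficients of a dependent row R violate (1) then
 6)          if (1) has a solution, store one;
 7)          else append the string of R to its list, keep E_R,
                  and create the new rows;
 8)       else
 9)          obtain a mistake x; stop if none is supplied;
10)          among the x-pairs (R,e) with f_R(e) ≠ H(re),
                choose one with e shortest;
11)          add e to E_R;
12)    for each row R whose string r is in the overfull list
13)       add to V all factors of the strings re, e ∈ E_R;
```
Figure 1: Learning with weighted corrections. In line 12, if the list is $B_{v,t}$, the rows meant are those of the form $(s,v)$.

From now on we assume that the weights are faithful. The choice in line 10 is possible because the pair $((\lambda,\lambda),x)$ has a wrong value.

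**Lemma 6** *Let $(R,e)$ be chosen in line 10, and let $r$ be the string of $R$. Then $R$ is dependent, and its coefficients violate the equation for $e$. Moreover, if $e_1$ is a nonempty proper prefix of $e$, then $re_1$ is not equivalent to the string of any current row.*

*Proof.* All rows have the correct value at $\lambda$. So $e\ne\lambda$ and $R$ is not final.

Let $b$ be a listed string of length $|r|$, and let $e'$ be a prefix of $e$. Then $f_b(e')=H(be')$. Indeed, if $e'=ae''$, the $x$-pair $((b,a),e'')$ has the correct value by the minimality of $e$. It follows that $R$ is not basic. Hence $R$ is dependent, and its function $g$ satisfies $g(e)=\sum_bc_bH(be)$.

Suppose that a proper prefix of $e$ triggers a target. Write $e=e_1e_2$, where $e_1$ is the shortest such prefix, and let $R'$ be the selected row, with string $y$. Targets have greater level than $R$, so $e_1\ne\lambda$. By Lemma 5 and minimality,
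$$H(y)=g(e_1)=f_R(e_1)=H(re_1).$$
Faithfulness gives $y\equiv re_1$. Applying minimality to $(R',e_2)$, we obtain
$$f_R(e)=f_{R'}(e_2)=H(ye_2)=H(re),$$
which contradicts the choice of $(R,e)$.

Thus no proper prefix triggers, and $f_R=g$ on all prefixes of $e$. In particular $\sum_bc_bH(be)\ne H(re)$. For a nonempty proper prefix $e_1$, minimality gives $g(e_1)=H(re_1)$. If $re_1$ were equivalent to the string of a row, then $e_1$ would trigger that row. □

**Lemma 7** *If a phase $N\ge|Q||\Gamma|md$ reaches line 12, then $V$ receives a string of a type that no member of $V$ had before.*

*Proof.* Let $B_{v,t}$ be the overfull list. By Lemma 3(2), one of its members $r=sv$ is spanned by its predecessors. When $r$ was appended, the system (1) of the row $R=(s,v)$ had no solution over these predecessors. By Lemma 3(1), some $e\in E_R$ is not inner for $r$. So $re_1$ is an exit of $r$ for some nonempty proper prefix $e_1$ of $e$. In particular, $e$ was added in line 11.

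Write $re_1=s'y$ and take the type $\tau$ given by Lemma 4(1). Suppose that $V$ contained a string $y'$ of type $\tau$ during this phase. Since $S$ is prefix-closed, $(s',y')$ was a row when $e$ was added. Its string is equivalent to $re_1$, contrary to Lemma 6. Hence $V$ had no string of type $\tau$, and line 13 adds the factor $y$ of $re$. □

**Lemma 8** *Whichever mistakes are supplied, their number, the size of the table and the total running time of LWC are polynomial in $n$, $m$ and $\log P$.*

*Proof.* Consider a row in phase $N$. Associate with each experiment $e$ the vector formed by $H(re)$ and the values $H(be)$, where $b$ ranges over the list at the time of the row's last experiment. This vector has at most $N+1$ coordinates.

Each experiment added in line 11 is violated by coefficients that satisfy all the earlier ones. Its vector is therefore outside the span of the earlier vectors. Hence $|E_R|\le N+2$.

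By Lemma 7, no phase number exceeds $|Q||\Gamma|md+|Q|^2|\Gamma|m$. Phase $N$ adds at most $(N+1)(N+2)(m+1)^2$ strings to $V$. This number does not depend on $|V|$, so $|V|$ remains polynomial.

A phase lists at most $|V|mN+1$ strings. It therefore has polynomially many rows and experiments. Every pass through the loop adds an experiment, lists a string, or solves a system that has just been created or extended. Each pass takes polynomial time. □

**Proof of Theorem 2.** Keep one copy of LWC for each length, and start it when the first counterexample of that length arrives. The conjecture accepts $x$ if the copy for length $|x|$ has $f(x)=1$. Every later counterexample is a mistake for the copy of its length.

For length $m$, choose a prime $P$ and random weights so that the probability of failure is at most $\varepsilon/2^{m}$. By Remark 3, a prime with $O(m\log k+\log(1/\varepsilon))$ bits suffices. It is found by sampling in polynomial time, and we include the failure of that search in the same bound.

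With probability at least $1-\varepsilon$, the weights are faithful at every length. This event does not depend on the teacher's choices. On this event, summing the bounds of Lemma 8 proves the theorem. □

### 3.4. The Learner LSC

LSC treats the lengths in increasing order. Suppose that it has correct circuits for all lengths below $m$. It includes them in every conjecture, and it reads at most $m+1$ letters of any counterexample.

The learner must now compute the fingerprints itself. It advances a *frontier* $x\in\Sigma^m\cup\{\infty\}$, where $\infty$ follows all strings. A string $z\in\Sigma^{\le m}$ is *settled* at $x$ if all its extensions of length $m$ precede $x$. Put
$$L_x=\{w\in L\cap\Sigma^m\mid w\prec x\}.$$
This is the intersection of $L$ with the language of a DFA having $O(m)$ states, so it has a DPDA of size polynomial in $n$ and $m$. We assume that the weights are faithful for all $k^m+1$ languages $L_x$. Taking $x=\infty$, they are then faithful for $L$.

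**Lemma 9** *Suppose that the learner has a circuit that is correct on all strings of length $m$ preceding the extensions of $z$ of that length. Let $\psi$ be an additive function at level $|z|$, given by a circuit. Then two SCQs decide whether $\psi=H_z$.*

*Proof.* Both conjectures use the known circuit on the earlier strings. On $z\Sigma^{m-|z|}$, the first accepts $zw$ if $\psi(w)=1$, and the second accepts it if $\psi(w)\ne0$. Since neither conjecture has an earlier error, the smallest counterexamples show whether they are correct on this set.

Both are correct there exactly when $\psi(w)=H(zw)$ for all $w\in\Sigma^{m-|z|}$. By additivity, this means $\psi=H_z$. □

We call this procedure a *test* of $\psi$ at $z$. The next lemma keeps the representation of the settled strings small as the frontier advances.

**Lemma 10** *Suppose that a procedure computes $H(z)$ for all $z$ settled at $x$. Using polynomial time, SCQs and calls to this procedure, the learner can build a table with $f(z)=H(z)$ for all such $z$. The size of the table is bounded by a polynomial in $n$, $m$ and $\log P$ that does not depend on the procedure.*

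*Proof.* We can compute the fingerprint of any string $z$ with respect to $L_x$. It equals $H(z)$ if $z$ is settled, and it is zero if no extension of $z$ of length $m$ precedes $x$. The remaining strings are proper prefixes of $x$. Their fingerprints follow by additivity, starting from the longest.

Run LWC on $L_x$ with these values. In line 9, ask SCQs for the conjectures "$f(w)=1$" and "$f(w)\ne0$" at length $m$. A counterexample of length $m$ that precedes $x$ is a mistake for $L_x$, and we supply it. If neither query gives one, we stop.

At that point $f(w)=H(w)$ for all $w\in\Sigma^m$ preceding $x$. By additivity, $f=H$ on all settled strings. Lemma 8 gives the bounds. □

Figure 2 describes LSC. Each *round* makes one *attempt* at every prefix $u$ of the frontier. An attempt explores the extensions of $u$ from left to right while it learns a linear relation for $u$.

In the attempt at $u$, let $B_u$ be the set of members of $B$ of length $|u|$, and let $c$ be the current coefficient vector. For $z=ue$, the *prediction* $\pi_z$ is the switched function of $\sum_{b\in B_u}c_bH_{be}$, with the targets $(y,H_y)$ for $y\in Y$. The members of $B$ and $Y$ are settled, so the current table supplies all the required values.

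```
Procedure LSC
 1) x := the least string of Σ^m; no string is marked or visited;
 2) while x ≠ ∞ do                                        // one round
 3)    B := the marked strings settled at x;
       Y := the visited strings settled at x;
 4)    mark all prefixes of x;
 5)    for each prefix u of x do                          // attempt at u
 6)       E := ∅; c := 0; Visit(u);
 7)    x := the successor in Σ^m ∪ {∞} of the greatest string of
            length m that extends a string passed in this round;
 8)    build a table for x by Lemma 10;

Procedure Visit(z), where z = ue
 9) record z as visited;
10) test at z the functions H_y, for y ∈ Y with |y| = |z|;
11) test π_z at z; if |z| = m, also test the constants 0 and 1;
12) if a test succeeded, call z passed and keep that function;
13) else expand z: call Visit(za) for all a ∈ Σ, in increasing order;
14) if H(z) differs from the sum of c_b H(be) over b ∈ B_u then
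15)    add e to E;
16)    replace c by a solution of the equations for all members of E;
17)    if there is none, abandon the attempt at u;
```
Figure 2: Learning from smallest counterexamples. The equation for $e$ is $H(ue)=\sum_{b\in B_u}c_bH(be)$.

**Correctness of LSC.** Lemma 9 applies to every test. Indeed, a string of length $m$ that precedes the extensions of $z$ either precedes $x$ or extends a string already passed in this attempt. In line 14, $H(z)$ is known from a successful test or by additivity.

A string of length $m$ always passes. So the attempt at $x$ guarantees that the frontier advances.

For line 8, take an attempt that determines the new frontier. Every string settled at the new frontier is of one of three kinds:

- it was already settled;
- it extends a string passed in this attempt;
- it is a proper prefix of such a passed string.

The old table handles the first kind, and the stored functions handle the second. The third kind is handled by additivity, from longer to shorter strings. This is the procedure required by Lemma 10. When $x=\infty$, the table gives a correct circuit for length $m$.

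It remains to bound the work in an attempt and the number of rounds.

**Lemma 11** *The attempt at $u$ visits at most $1+km(|B_u|+1)$ strings.*

*Proof.* Each equation added in line 15 is violated by a solution of all the earlier ones. As in Lemma 8, line 15 is executed at most $|B_u|+1$ times.

We claim that line 15 is executed during every call that expands its argument $z$. Suppose it is not. Then the call finishes, and $c$ is constant throughout it. We show that $\pi_{z'}=H_{z'}$ for every $z'$ visited during the call, by induction on the order in which the visits finish.

The comparison in line 14 gives $\pi_{z'}(\lambda)=H(z')$. There are two cases.

Case I) In $\pi_{z'}$, the empty string triggers a target. If $y$ is the selected string, then $H(y)=H(z')$. Faithfulness gives $\pi_{z'}=H_y=H_{z'}$.

Case II) The empty string triggers no target. Then no test in line 10 succeeded. If $|z'|=m$, the assertion is the equality at $\lambda$ already noted. If the test of $\pi_{z'}$ succeeded, there is nothing to prove. Otherwise $z'$ was expanded, and the induction hypothesis gives
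$$\pi_{z'}(ae')=\pi_{z'a}(e')=H(z'ae').$$

In particular $\pi_z=H_z$, so $z$ would have passed. This contradiction proves the claim.

At any moment, at most $m$ unfinished calls have expanded their arguments. Hence there are at most $m(|B_u|+1)$ expansions, and each causes at most $k$ visits. □

For the rest of the section, all strings carry their $\lambda$-frames.

**Lemma 12** *Let $u$ be a prefix of the frontier such that $|u|=m$ or $u$ is spanned by $B_u$. Then at least one of the following holds.*

1. *The string $u$ is settled after the round.*
2. *The round visits an exit $z$ of $u$ that is equivalent to no member of $Y$. After the round, $z$ is settled or is a prefix of the frontier.*

*Proof.* If $|u|=m$, or if the attempt at $u$ is not abandoned, then the first alternative holds. Otherwise the equations for $E$ have no solution. By Lemma 3(1), some $e\in E$ is not inner for $u$. Thus a proper prefix $z$ of $ue$ is an exit of $u$.

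The attempt reached $ue$, so it expanded $z$. All the tests in line 10 therefore failed at $z$, which means that $z$ is equivalent to no member of $Y$.

The visit to $ue$ reached line 14, so some extension of $z$ passed. The new frontier thus follows at least one extension of $z$ of length $m$. Either it follows all of them, or it is one of them. □

**Lemma 13** *Put $J=1+km|Q||\Gamma|d$. There are at most $J(2K+1)$ rounds.*

*Proof.* Call a proper prefix $u$ of the frontier *new* in a round if it is not spanned by $B_u$.

Suppose that two different strings of the same length are new in two rounds. The frontier increases, so the earlier string is marked and settled at the start of the later round. It then belongs to $B$. By Lemma 3(2), at most $|Q||\Gamma|d$ strings of each length are ever new.

Call $\lambda$ a *stem*, and also every string $ua$ such that $a\in\Sigma$ and $u$ is new in some round. There are at most $J$ stems.

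For the analysis we maintain a chain of strings, each a proper prefix of the next. Initially the chain contains only $\lambda$. In each round we do the following.

- At the start, remove the settled members. The remaining members, which include $\lambda$, are prefixes of the frontier.
- While the last member is new, append the prefix of the frontier that is one letter longer. This prefix is a stem.
- Apply Lemma 12 to the last member $u$. If the round settles $u$, call it a round of the *first kind*. Otherwise append an exit $z$ given by the lemma, say that $z$ is *chosen*, and call it a round of the *second kind*.

The assertion in the first step is preserved by Lemma 12 and by the fact that the frontier increases. By induction, every member of the chain is a stem or an iterated exit of a stem. Every chosen string is an iterated exit of a stem.

No two rounds choose equivalent strings. To see this, let $z$ be chosen before $z'$, with $|z|=|z'|$. When $z'$ is appended, it is longer than every member of the chain. So $z$ has already been removed, and it was settled at the start of that round. Since $z$ was visited, it belongs to $Y$. Lemma 12 gives $z'\not\equiv z$.

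By Lemma 4(2), there are thus at most $JK$ rounds of the second kind. Every round of the first kind settles a stem or a chosen string that was not settled before. There are at most $J+JK$ such rounds. □

**Time analysis of LSC.** Each round marks $m+1$ strings, so Lemma 13 bounds $|B|$ by a polynomial in $n$ and $m$. Lemma 11 then bounds the total number of visits, and hence $|Y|$ and the number of tests.

Every tested function is evaluated with polynomially many calls to the current table. By Lemma 10, the size of that table has the same polynomial bound in every round. Thus all conjectures have polynomial-size circuits, which can be constructed in polynomial time. The total time for length $m$ is polynomial in $n$, $m$ and $\log P$.

**Proof of Theorem 1.** By Remark 3, the weights are faithful for all the languages $L_x$, except with probability at most $2mk^{2m}(k^m+1)/P$. A prime with $O(m\log k+\log(1/\varepsilon))$ bits makes the probability of failure at length $m$ at most $\varepsilon/2^m$, including the search for the prime. Run LSC for each length up to the given bound, and sum the running times and the failure probabilities. □

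Exact learning is often defined by requiring a conjecture that is correct at all lengths, in time polynomial in $n$ and the longest counterexample. This requirement can be met by a formal device, although the substance of our results is the guarantee for each length.

**Remark 4** If DPDA are also admitted as conjectures, both learners can be made to stop, with probability at least $1-\varepsilon$, on a conjecture equal to $L$. The time is polynomial in $n$, $\log(1/\varepsilon)$ and the length of the longest counterexample.

## 4. Running Example and Comparative Results

We illustrate switching with $m=4$ and $L=\{0000,0110,1001,1111\}$. A DPDA pushes the first two letters and compares them with the last two. Take
$$\rho(3,0)=1,\quad\rho(3,1)=2,\quad\rho(4,0)=1,\quad\rho(4,1)=3,$$
and a large prime $P$.

Suppose that $H_{01}$ and $H_{100}$ are known, and that we want $H_{11}$. The strings $01$ and $11$ have the same head. The experiment $\lambda$ gives the equation $6=2c$, so $g=3H_{01}$.

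Table 1: A linear prediction and its switched function

| $e$ | $\lambda$ | 0 | 1 | 00 | 01 | 10 | 11 |
|---|---|---|---|---|---|---|---|
| $H(01e)$ | 2 | 0 | 1 | 0 | 0 | 1 | 0 |
| $g(e)$ | 6 | 0 | 3 | 0 | 0 | **3** | **0** |
| $\hat g(e)$ | 6 | 0 | 3 | 0 | 0 | 0 | 1 |
| $H(11e)$ | 6 | 0 | 3 | 0 | 0 | 0 | 1 |

The linear prediction is wrong at $10$ and $11$, which continue beyond the pop. It is still correct at $e=1$, where the pop occurs. Since $g(1)=3=H(100)$, the prediction switches to $H_{100}$ and both errors disappear.

Both mechanisms matter. For the palindromes of length $2l$, the prefixes of length $l$ have $2^l$ different tails, and their characteristic functions are linearly independent. A DFA or a multiplicity automaton therefore needs $2^l$ states, while a DPDA needs only $O(l)$.

Table 2 compares our results with earlier ones. We cover a larger class of targets, while the earlier algorithms have the advantage of returning automata or grammars.

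Table 2: Polynomial-time learning without structural information

| Targets | Queries | Conjectures | Source |
|---|---|---|---|
| DFA | CQ, EQ | DFA | [5] |
| DFA | SCQ | DFA | [8, 13] |
| Simple deterministic grammars | MQ, EQ | context-free grammars | [14] |
| Deterministic one-counter automata | MQ, minimal EQ | one-counter automata | [16] |
| All DPDA | SCQ | circuits | Theorem 1 |
| All DPDA | WCQ, EQ | circuits | Theorem 2 |

A teacher who finds the smallest error of a circuit performs a substantial computation. One may suspect that such a teacher makes every efficiently recognizable class learnable. The classical argument of [15, 22] shows that this is not so.

**Remark 5** Suppose that there are pseudorandom functions in $NC^1$, as follows for example from the decisional Diffie–Hellman assumption [17]. Then two-way DFA of size $n$ cannot be learned on $\Sigma^{\le m}$ in randomized time polynomial in $n$ and $m$, even with all five kinds of queries and with circuits as conjectures.

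## 5. Concluding Remarks

A teacher who always corrects the learner's first error can teach every deterministic context-free language efficiently. The same holds for a teacher who gives arbitrary counterexamples and summarizes all the corrections of a string. Neither teacher has to reveal the stack, and neither learner reconstructs it. It is enough to recognize an equivalent string no later than the moment at which a linear relation stops being valid.

Three questions remain open here. Can the conjectures be context-free grammars? Can randomness be avoided? Do MQs and arbitrary counterexamples suffice? By Remark 2, the last question is the same as the one for ordinary corrections. Theorem 2 shows that it would be enough to compute the fingerprints from such a teacher.

## Annex, Proofs of Remarks

**Proof of Remark 1.** Split long pushes into sequences of $\lambda$-moves, and put under the stack a new bottom symbol that is never removed. Then add to the state a bit that records whether a final state has been visited since the last letter was read, or since the start if none has been read. Make final the states in which this bit is set.

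The language is unchanged, and a $\lambda$-move from a final state now leads to a final state. Hence a $\lambda$-move from $D$ to $D'$ gives $L(D')=L(D)$. A move that reads $a$ gives $L(D')=\{w\mid aw\in L(D)\}$. The third assertion follows by induction on the run. □

**Proof of Remark 2.** A CQ answers an MQ, since the correction of $u$ is $\lambda$ exactly when $u\in L$.

Conversely, add a letter $\#$ that precedes all the others, and put $L'=L\cup\Sigma^*\#$. After the standard modification that makes $M$ read its whole input [12], we obtain a DPDA of polynomial size for $L'$.

With respect to $L'$, the correction of $u\in\Sigma^*$ is $\lambda$ if $u\in L$, and $\#$ otherwise. The corrections of strings containing $\#$ do not depend on $L$. So one MQ for $L$ answers a CQ for $L'$.

To answer an EQ for $L'$, submit the restriction of the conjecture to $\Sigma^*$. Either $L$ has been learned, or the counterexample is also a counterexample for $L'$. □

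**Proof of Remark 3.** Regard the weights as variables. Different strings of the same length give different monomials. Thus, if $|u|=|u'|$ and $T(u)\ne T(u')$, then $H(u)-H(u')$ is a nonzero polynomial over $\mathbb F$ of degree at most $m$.

A nonzero polynomial of degree at most $m$ vanishes at a uniformly random point with probability at most $m/P$ [19]. There are at most $\sum_{t\le m}k^{2t}\le2k^{2m}$ pairs to consider. □

**Proof of Remark 4.** Fix an efficient enumeration of all DPDA over $\Sigma$. After each counterexample to a circuit conjecture, let LWC also submit the next automaton of the enumeration, and ignore any counterexample to it. This at most doubles the number of EQs. The learner stops no later than when $M$ is submitted.

Run LSC for $m=1,2,\dots$ in turn. After each length, submit the conjecture for $L\cap\Sigma^{\le m}$ and then the next automaton. The learner proceeds to length $m+1$ only after receiving a counterexample longer than $m$. This gives the time bound, and the enumeration again gives termination. □

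**Proof of Remark 5.** Let $G:\{0,1\}^\kappa\to\{0,1\}$ be a member of the pseudorandom family. Functions in $NC^1$ have polynomial-size branching programs [4], so $G$ has one of size at most $\kappa^a$ for a constant $a$. Suppose that a learner succeeds with probability at least $2/3$ within $(nm)^b$ steps. Put $C=(a+2)b+1$ and $m=\lceil C\log_2\kappa\rceil$, and take the target
$$\{x\in\{0,1\}^m\mid G(x0^{\kappa-m})=1\}.$$
A two-way DFA can check the length of its input and then follow the branching program. For large $\kappa$, its description has length at most $\kappa^{a+1}$. The learner therefore needs at most $\kappa^{C-1}$ steps.

A distinguisher asks its oracle for all $2^m\le2\kappa^C$ relevant values and runs the learner for $\kappa^{C-1}$ steps. It accepts as soon as the learner submits or outputs a conjecture that is correct on $\{0,1\}^{\le m}$. Until then, it answers every query by exhaustive search, in time polynomial in $\kappa$.

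For a pseudorandom oracle, it accepts with probability at least $2/3$. For a random oracle, the probability that any conjecture of at most $\kappa^{C-1}$ bits is correct is at most $2^{\kappa^{C-1}+1-\kappa^C}$. This contradicts pseudorandomness. □
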